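\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Adv}{\mathrm{Adv}}

\title{No Function of a Few Low-Degree Polynomials Matches Linear Time on a Power-Law Planted Submatrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds on the mean squared error of low-degree polynomials are standard evidence that an estimation problem is hard. When such a bound misleads, one may hope to repair it by thresholding the polynomial, dividing it by another, or conditioning away rare events. We show that all of these repairs can fail in the rank-one Gaussian model $Y=\theta\theta^\top+Z$.

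Let $\theta\in\R^n$ have $k=\lfloor n^\gamma\rfloor$ nonzero entries in random positions, where $0<\gamma<2/3$, and let the $i$th largest be $(C\log n/i)^{1/4}$ for a large constant $C$. Truncated power iteration finds the support exactly in time $O(n^2)$. We prove that, for a small constant $\delta>0$, the joint law of any $n^\delta$ polynomials of degree at most $n^\delta$, chosen in advance, is the same up to $n^{-\delta}$ in total variation whether or not a given index lies in the support. So no function of their exact values can classify that index. In a related model with $O(\log n)$ planted blocks, the separation persists while the signal strength varies by a power of $n$. The proof assumes nothing about moments. It compares weighted norms of derivatives at the observed matrix, and then integrates by parts.
\end{abstract}

\tableofcontents

\section{Introduction}

Recovering a planted signal from a noisy matrix can be statistically possible and still seem to need a very long computation. Evidence for such a barrier usually takes the form of a lower bound against a restricted class of estimators. The value of that evidence depends on whether the class can imitate efficient algorithms. We study this question for low-degree polynomials in two models. In both, $Z$ is a symmetric $n\times n$ matrix with independent $\cN(0,1)$ entries on and above the diagonal.

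\begin{itemize}
\item \textbf{Weighted Planted Submatrix}: We observe $Y=\theta\theta^\top+Z$, where $\theta$ is a uniformly random rearrangement of a known vector $w$ with $k$ nonzero entries. The task is to find the support of $\theta$. Equal weights give the usual planted submatrix problem with a support of fixed size.
\item \textbf{Planted Chain}: There are about $\log n$ hidden sets of size $k$, and entries joining consecutive sets have mean $\lambda$. The first set is marked on the diagonal. The task is to find the last one.
\end{itemize}

For a scalar target $x$, Schramm and Wein \cite{SW22} proposed to measure difficulty by
\[
\mathrm{MMSE}_{\le D}=\inf_{\deg f\le D}\E[(f(Y)-x)^2].
\]
Failure at degree $n^\delta$ is commonly read as evidence that time $\exp(n^{\delta-o(1)})$ is needed \cite{Hop18,Wei25}. Sohn and Wein \cite{SW25} showed that this quantity reproduces the conjectured sharp thresholds in four classical models, including planted submatrix. For rank-one models with a fixed subgaussian prior, it also agrees with approximate message passing \cite{MW25,Li26,FJSW26}.

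Exceptions to the heuristic are known. Holmgren and Wein \cite{HW21}, Buhai, Hsieh, Jain and Kothari \cite{BHJK25}, and Mao \cite{Mao26} built testing problems from error-correcting codes. Other examples use eigenvalues \cite{BHJK25}, eigenvectors \cite{CL26} or subspace recovery \cite{JV26}. The closest in spirit to this paper is broadcasting on trees, where a recursive algorithm can beat polynomials of large degree \cite{KM22,HM25}.

These results judge a polynomial by its moments, and a polynomial can be informative even when its moments are not. Its variance may come from a rare event, which is why several works first condition on a typical event \cite{BEH22,DMW25,FS26}. It may also become useful only after it is thresholded or normalized. So one can ask whether the weakness lies in the mean squared error or in the polynomials themselves.

To separate the two, we let the estimator evaluate $m$ polynomials of degree at most $D$ and apply an \emph{arbitrary} measurable function to the results. We call such a list of polynomials a \emph{sketch}. Some bound on $m$ is necessary, since $n^2$ linear polynomials reveal all of $Y$. Our findings are as follows.

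\begin{enumerate}
\item Sketches with $mD\le n^\delta$ can fail on a permutation-invariant, rank-one Gaussian problem that is solved in linear time. The algorithm uses only matrix--vector products and thresholding, and it tolerates extra noise.
\item In the planted chain, the range of signal strengths on which this happens spans a power of $n$.
\item Both results follow from one general criterion (Proposition~\ref{prop:main}), which bounds the total variation distance between the laws of a sketch under two signals.
\end{enumerate}

\subsection{Our Contributions}

\subsubsection{Example: Power-Law Weights}

\begin{theorem}[See Theorem~\ref{thm:subm}]\label{thm:intro}
Fix $\gamma\in(0,2/3)$ and a sufficiently large constant $C$. Take $k=\lfloor n^\gamma\rfloor$ and $w_i=(C\log n/i)^{1/4}$ for $i\le k$. There is $\delta>0$ such that the following hold for large $n$.
\begin{enumerate}
\item[(a)] For all polynomials $p_1,\dots,p_m$ of degree at most $n^\delta$, with $m\le n^\delta$, and all measurable $g:\R^m\to[0,1]$,
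\[
\Big|\E[g(p_1(Y),\dots,p_m(Y))\mid\theta_1\ne0]-\E[g(p_1(Y),\dots,p_m(Y))\mid\theta_1=0]\Big|\le n^{-\delta}.
\]
\item[(b)] The support of $\theta$ can be found exactly, with probability $1-O(1/n)$, in time $O(n^2)$.
\end{enumerate}
\end{theorem}

Part (a) implies that the low-degree MMSE for membership in the support is asymptotically trivial. It also applies to threshold functions, to rational functions, and to polynomials scored only on an event of high probability (Lemma~\ref{lem:corr}).

The contribution is part (a). Part (b) uses the truncated power method of Yuan and Zhang \cite{YZ13} with a sparsity level that doubles in each round. Xu, Wang and Eldar \cite{XWE25} already showed, in the spiked covariance model, that growing the support gradually attains the statistically optimal rate for this decay of the weights.

\subsubsection{Other Models}

In the planted chain with $k\le n^{2/3}$, linear time suffices once $\lambda\ge5\sqrt{(\log n)/k}$. Sketches with $mD\le n^{\delta(\eps)}$ fail for all $\lambda\le n^{-\eps}\min\{1,n/k^2\}$ (Theorem~\ref{thm:chain}). For $k=\sqrt n$, these two thresholds are about $n^{-1/4}$ and $1$. We also obtain a detection lower bound against sketches for a submatrix with equal weights (Theorem~\ref{thm:flat}).

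\subsection{Proof Techniques}

\subsubsection{Overview of the Proof Strategy}

Divide the support of $\theta$ into $\Theta(\log n)$ levels of geometrically growing size, from the largest weights to the smallest. Knowing one level lets the algorithm find the next, but does not let it skip a level. We show that a polynomial must pay a constant factor in degree for each such step.

The dual certificates of \cite{SW25} bound an expectation in terms of $\E[f(Y)^2]$, which we do not control. We work instead with the array $J(y)$ of all derivatives of a polynomial at one point $y$. Each derivative involves a set $V$ of row and column indices. For a set $E$ and a number $B\ge1$, let $\|J(y)\|_{E,B}^2$ be the sum of the squared derivatives, each multiplied by $B^{|V\cap E|}$. Let $E_\ell$ be the union of the levels from $\ell$ on, and put
\[
\Delta_\ell=\log\big(\|J(Y)\|_{E_\ell,B}^2\,/\,\|J(Y)\|^2\big).
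\]
Informally, $\Delta_\ell/\log B$ counts how many indices of $E_\ell$ the derivatives can locate at once. For suitable $B$ and $\kappa<1$, we use three facts.

\begin{itemize}
\item Once $E_\ell$ has weight at least $B^\kappa$, erasing the signal on $E_\ell\times E_\ell$ changes the norm by a bounded factor. This is deterministic.
\item After that erasure, the data do not reveal where $E_{\ell+1}$ is. So the larger weight $B$ on $E_{\ell+1}$ usually has little effect.
\item Lowering the weight from $B$ to $B^\kappa$ multiplies the logarithm above by at most $\kappa$.
\end{itemize}

Together they give $\Delta_{\ell+1}\le\kappa\Delta_\ell$ up to a small error. Initially $\Delta_0\le2D\log B$, so after $O(\log D)$ levels the polynomial is insensitive to the remaining signal. For a sketch we run the same argument on the wedge product of the $m$ gradients. Gaussian integration by parts then turns insensitivity into closeness in total variation.

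Some ingredients are borrowed. Lemma~\ref{lem:kane} is a form of Kane's relative anticoncentration inequality \cite{Kan13}, which has also been applied to successive derivatives \cite{KeM22,DKLP25}. Wedge products of gradients appear in \cite{Kan17}. The integration by parts is the usual one from Malliavin calculus \cite{Nua06}, and condition (L2) below is the notion of spread from \cite{FKNP21}. The new ingredient is the recursion for the weighted norms.

\subsubsection{Notation}

Elements of $[n]$ are called vertices. We identify symmetric matrices with vectors indexed by $\cI=\{(i,j):1\le i\le j\le n\}$, so $Z$ is a standard Gaussian vector in $\R^\cI$. For $W\in\R^\cI$ write $\partial_W=\sum_{e\in\cI}W_e\partial_e$. A \emph{word} $\be$ is a finite sequence of elements of $\cI$, and $V(\be)$ is the set of vertices that occur in it. For $\nu\in[1,\infty)^n$ and $V\subseteq[n]$, put $\nu^V=\prod_{i\in V}\nu_i$. The norm $\|\cdot\|$ of any array is Euclidean. Logarithms are natural, and running time counts arithmetic operations.

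\section{Main Results}

\subsection{Sketches and Correlation}

An \emph{$(m,D)$-sketch} is a map $P=(p_1,\dots,p_m):\R^\cI\to\R^m$ whose coordinates are polynomials of degree at most $D$. It may depend on all parameters of the model. For a target $x\in\{0,1\}$, define
\[
\Adv(P)=\TV\big(\mathrm{Law}(P(Y)\mid x=1),\ \mathrm{Law}(P(Y)\mid x=0)\big).
\]
This quantity controls correlation, even when an arbitrary rare event is discarded.

\begin{lemma}\label{lem:corr}
Let $\rho=\PP(x=1)$, let $f=g(P(Y))$ with $g$ measurable, and let $\cE$ be any event with $\E[f^2\one_\cE]<\infty$. Then
\[
|\E[fx\one_\cE]|\le\Big(2\rho^{1/4}+\sqrt{\Adv(P)+\PP(\cE^c)}\Big)\sqrt{\E[f^2\one_\cE]\,\E[x^2]}.
\]
\end{lemma}

\begin{proof}
We may assume $\E[f^2\one_\cE]=1$. For $t>0$,
\[
\PP(|f|>t\mid x=1)\le\PP(|f|>t)+\Adv(P)\le t^{-2}+\PP(\cE^c)+\Adv(P).
\]
By Cauchy--Schwarz, $|\E[fx\one_\cE]|\le t\rho+\sqrt{\rho\,\PP(|f|>t\mid x=1)}$. Take $t=\rho^{-1/4}$.
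\end{proof}

Sketches also cover the power method applied to polynomial matrices. Suppose $A(Y)$ is a square matrix of any size whose entries have degree at most $D$, and $v$ is a fixed vector. Then each coordinate of $A(Y)^tv/\|A(Y)^tv\|$ is a function of a $(2,2tD)$-sketch.

\subsection{Weighted Planted Submatrix}

\begin{definition}[Weighted Planted Submatrix Model]
Let $w\in\R^n$ have $w_i\neq0$ exactly when $i\le k$. Draw a uniform permutation $\pi$ of $[n]$, set $\theta_{\pi(i)}=w_i$, and observe $Y=\theta\theta^\top+Z$. The target is $x=\one_{\theta_1\ne0}$. The vector $\theta^{\le s}$ keeps the entries $w_i$ with $i\le s$ and is zero elsewhere, and $\theta^{>s}=\theta-\theta^{\le s}$.
\end{definition}

\begin{theorem}\label{thm:subm}
The following hold in the weighted planted submatrix model.
\begin{enumerate}
\item[(a)] (Lower Bound) For every $\eps\in(0,1/5)$ there is $\delta>0$ with this property. Let $e\le\Gamma\le n^{o(1)}$, and suppose that
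\[
k\le n^{2/3-\eps},\qquad w_i^4\le\frac{\Gamma\log n}{i}\ \text{ for all }i,\qquad mD\le n^{\delta/\log\Gamma}.
\]
Put $h=\theta^{\le n^\eps}$. Then for large $n$, every $(m,D)$-sketch satisfies
\begin{equation}\label{eq:blind}
\E_\pi\,\TV\big(P(\theta\theta^\top+Z),\ P(hh^\top+Z)\big)\le n^{-\delta},
\end{equation}
where the two laws are taken over $Z$ with $\pi$ fixed. If also $k\ge n^{2\eps}$, then $\Adv(P)\le n^{-\delta}$.
\item[(b)] (Upper Bound) There is a universal constant $C$ with this property. If $w_i^4\ge C(\log n)/i$ for all $i\le k$, then a randomized algorithm given $Y$ and $k$ outputs the support of $\theta$ with probability $1-O(1/n)$ in time $O(n^2)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro} is the case $\Gamma=C$, with $\eps$ small and $\delta$ renamed.

\paragraph{Discussion.}
For the power-law weights, \eqref{eq:blind} says that a sketch does not notice when all but $n^\eps$ of the planted vertices are erased. If $k\ge n^{2\eps}$, the erased entries carry a $1-o(1)$ fraction of $\|\theta\|^2$. The exponent $2/3$ in this statement cannot be raised: for $k\ge n^{2/3}$ the sum of the entries of $Y$ notices the erasure.

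The separation does not need a finely tuned noise level. Multiplying the noise by a constant only rescales $\Gamma$. Even for $\Gamma=\exp(\sqrt{\log n})$, the lower bound holds up to $mD=\exp(\delta\sqrt{\log n})$, which exceeds every power of $\log n$.

There are earlier lower bounds that go beyond moments. Diakonikolas, Kane, Liu and Pittas \cite{DKLP25} rule out polynomial threshold tests for non-Gaussian component analysis. Hsieh, Kane, Kothari, Li, Mohanty and Tiegel \cite{HKK26} control the law of a constant-size subgraph count after noise is added, and Chen and Li \cite{CL26} control the law of the spectrum. Those results compare a planted law with pure noise. Here a polynomial may well see the largest weights, and the proof must show that it cannot pass this knowledge along as the algorithm does.

Our theorem is consistent with \cite{SW25,FJSW26}, whose priors do not have weights on a growing number of scales. It gives no algorithm for the regimes conjectured to be hard there. The exponent $\delta$ that we obtain is small. We also do not treat polynomials chosen adaptively from earlier answers, or Bernoulli noise.

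\subsection{Planted Chain}

\begin{definition}[Planted Chain Model]
Let $k\le n^{2/3}$, $\lambda\ge0$ and $L=\lceil\log n\rceil$. Draw disjoint $k$-subsets $V_0,\dots,V_{L+1}$ of $[n]$ uniformly at random. Observe $Y=X+Z$, where
\[
X=(\log n)\,\mathrm{diag}(\one_{V_0})+\lambda\sum_{j=0}^{L}\big(\one_{V_j}\one_{V_{j+1}}^\top+\one_{V_{j+1}}\one_{V_j}^\top\big).
\]
The target is $x=\one_{1\in V_{L+1}}$.
\end{definition}

\begin{theorem}\label{thm:chain}
The following hold in the planted chain model.
\begin{enumerate}
\item[(a)] (Lower Bound) For every $\eps\in(0,1)$ there is $\delta>0$ such that, if $\lambda\le n^{-\eps}\min\{1,n/k^2\}$ and $mD\le n^\delta$, then for large $n$ every $(m,D)$-sketch has $\Adv(P)\le n^{-\delta}$.
\item[(b)] (Upper Bound) If $\lambda\ge5\sqrt{(\log n)/k}$, then all the sets $V_j$ can be found exactly, with probability $1-o(1)$, in time $O(n^2)$.
\end{enumerate}
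\end{theorem}

\subsection{Planted Submatrix with Equal Weights}

\begin{theorem}\label{thm:flat}
Let $Y=\lambda\one_V\one_V^\top+Z$, where $V$ is a uniform $k$-subset of $[n]$. For every $\eps\in(0,1)$ there is $\delta>0$ with this property. If $k\le n^{1-\eps}$, $0\le\lambda\le n^{-\eps}\min\{1,n/k^2\}$ and $mD\le n^\delta$, then for large $n$ every $(m,D)$-sketch has $\TV(P(Y),P(Z))\le n^{-\delta}$.
\end{theorem}

Up to the factor $n^{-\eps}$, this is the conjectured threshold for efficient detection \cite{MaW15}.

\subsection*{Organization}

Section~\ref{sec:general} proves the general criterion. Section~\ref{sec:subm} applies it to the weighted submatrix, and Section~\ref{sec:chain} to the other two models. The algorithms are in Section~\ref{sec:upper}.

\section{A General Lower Bound}\label{sec:general}

Fix an $(m,D)$-sketch $P$, with $m,D\ge1$, and put $d=2mD$. For vertex weights $\nu\in[1,\infty)^n$, define the size of $W\in\R^\cI$ by
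\[
[W]_\nu^2=\max_{S\subseteq[n],\,|S|\le d}\ \sum_{e\in\cI}\frac{W_e^2}{\nu^{V(e)\setminus S}}.
\]
It decreases when weights increase. A subscript $(E,B)$ stands for the weights equal to $B$ on $E$ and to $1$ elsewhere.

\begin{definition}[Ladder]
Let $Y=X+Z$ with $X$ random. A \emph{ladder} of length $L$ with parameters $(B,\kappa,a)$ consists of random sets $E_0\supseteq\dots\supseteq E_L$ of vertices and random matrices $T_0,\dots,T_{L-1}\in\R^\cI$ such that, for each $\ell<L$:
\begin{enumerate}
\item[(L1)] $[T_\ell]_{E_\ell,B^\kappa}\le n^{-a}$ almost surely.
\item[(L2)] Both $Y-T_\ell$ and $E_\ell\setminus E_{\ell+1}$ are measurable with respect to a $\sigma$-field $\cG_\ell$ for which, with probability at least $1-n^{-a}$,
\[
\PP(A\subseteq E_{\ell+1}\mid\cG_\ell)\le(dB)^{-|A|}\qquad\text{for all }A\subseteq[n].
\]
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:main}
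Fix $a,\kappa\in(0,1)$, put $\delta_0=a(1-\kappa)/20$, and let $n$ be large. Suppose that $Y=X+Z$ has a ladder of length $L$ with $1\le B\le n$, and that $W$ is a random matrix with $[W]_{E_L,B}\le n^{-a}$ almost surely. Assume that $\xi=(X,W,(E_\ell),(T_\ell))$ is independent of $Z$, and that
\begin{equation}\label{eq:size}
d\le n^{\delta_0},\qquad L\le n^{\delta_0},\qquad\kappa^Ld\le\delta_0.
\end{equation}
Then $\E_\xi\,\TV\big(P(X+Z),P(X-W+Z)\big)\le n^{-\delta_0}$, where the laws are taken with $\xi$ fixed.
\end{proposition}

\subsection{Weighted Norms of Derivatives}

Let $q\le m$ be the largest rank attained by the Jacobian of $P$. If $q=0$ then $P$ is constant, so assume $q\ge1$. Relabel so that $\nabla p_1,\dots,\nabla p_q$ are linearly independent at some point. Define the tensor $\omega(y)$ by
\[
\omega_{e_1\cdots e_q}(y)=\det\big(\partial_{e_i}p_j(y)\big)_{i,j\le q}.
\]
It is a nonzero polynomial map of degree at most $q(D-1)$.

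Where $\omega(y)\ne0$, let $\Pi(y)$ be the orthogonal projection onto the span of $\nabla p_1(y),\dots,\nabla p_q(y)$. By maximality of $q$, this span contains all $m$ gradients. View $\omega$ as a matrix with rows indexed by $e_1$ and columns by $(e_2,\dots,e_q)$. Then
\begin{equation}\label{eq:proj}
\Pi=q\,\omega\omega^\top/\|\omega\|^2.
\end{equation}
Indeed, $\omega$ is a scalar multiple of the antisymmetrized tensor product of an orthonormal basis of the span. For that tensor, $\omega\omega^\top=(q-1)!\,\Pi$ and $\|\omega\|^2=q!$.

Fix $\sigma\in(0,1]$. Define an array $J(y)$, indexed by words of length at least $q$, by
\[
J_{e_1\cdots e_{q+j}}(y)=\sigma^j\,\partial_{e_{q+1}}\cdots\partial_{e_{q+j}}\omega_{e_1\cdots e_q}(y),\qquad j\ge0.
\]
Thus $\partial_eJ_\be=J_{\be e}/\sigma$. Words longer than $qD$ give zero, so every word that matters has at most $d$ vertices. Since $\omega$ is a nonzero polynomial map, $J(y)\ne0$ for every $y$. For any array $A$ indexed by words, put
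\[
\|A\|_\nu^2=\sum_\be A_\be^2\,\nu^{V(\be)}.
\]

\begin{lemma}\label{lem:shift}
Let $A$ vanish on words with more than $d$ vertices. Define $A'_\be=\sum_eW_eA_{\be e}$, or alternatively $A'_\be=\sum_eW_eA_{e\be}$. Then $\|A'\|_\nu\le[W]_\nu\|A\|_\nu$. Consequently, for all $y$,
\begin{equation}\label{eq:shift}
\|\partial_WJ(y)\|_\nu\le\frac{[W]_\nu}{\sigma}\|J(y)\|_\nu
\qquad\text{and}\qquad
\|J(y\pm W)\|_\nu\le\exp\Big(\frac{[W]_\nu}{\sigma}\Big)\|J(y)\|_\nu.
\end{equation}
\end{lemma}

\begin{proof}
We have $\nu^{V(\be e)}=\nu^{V(\be)}\nu^{V(e)\setminus V(\be)}$. For $|V(\be)|\le d$, Cauchy--Schwarz gives
\[
(A'_\be)^2\nu^{V(\be)}\le\Big(\sum_e\frac{W_e^2}{\nu^{V(e)\setminus V(\be)}}\Big)\sum_eA_{\be e}^2\nu^{V(\be e)}
\le[W]_\nu^2\sum_eA_{\be e}^2\nu^{V(\be e)}.
\]
Sum over $\be$. The other choice of $A'$ is identical. The first inequality in \eqref{eq:shift} is the case $A=J$. The second follows by integrating the derivative of $\log\|J(y+tW)\|_\nu$.
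\end{proof}

The next estimate is the only one we need for $[W]_\nu$. For $\tau\in\R^n$ put
\[
b_\nu(\tau)=d\|\tau\|_\infty^2+\sum_i\tau_i^2/\nu_i.
\]

\begin{lemma}\label{lem:size}
If $\tau$ is obtained from $\theta$ by setting some entries to zero, then
\[
\big[\theta\theta^\top-(\theta-\tau)(\theta-\tau)^\top\big]_\nu^2\le2\,b_\nu(\theta)\,b_\nu(\tau).
\]
In particular, $[\tau\tau^\top]_\nu\le\sqrt2\,b_\nu(\tau)$.
\end{lemma}

\begin{proof}
Given $S$, let $c_i=1$ on $S$ and $c_i=1/\nu_i$ elsewhere. Then $\sum_i\tau_i^2c_i\le b_\nu(\tau)$, and likewise for $\theta$. The off-diagonal entries contribute at most $(\sum_i\theta_i^2c_i)(\sum_j\tau_j^2c_j)$. The diagonal contributes $\sum_i\tau_i^4c_i\le\|\theta\|_\infty^2b_\nu(\tau)$.
\end{proof}

\subsection{Descending the Ladder}

\begin{lemma}\label{lem:ladder}
Consider a ladder with $n^{-a}\le\sigma$, and put
\[
\Delta_\ell=\log\big(\|J(Y)\|^2_{E_\ell,B}/\|J(Y)\|^2\big).
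\]
For any $\zeta\in(0,1)$, with probability at least $1-L(\zeta+n^{-a})$,
\[
\Delta_L\le\kappa^Ld\log B+\frac{5+\log(1/\zeta)}{1-\kappa}.
\]
\end{lemma}

\begin{proof}
Fix $\ell<L$ and write $Y'=Y-T_\ell$. Let $\nu$ equal $B$ on $E_{\ell+1}$, $B^\kappa$ on $E_\ell\setminus E_{\ell+1}$, and $1$ elsewhere. On the event in (L2), every fixed set $V$ of at most $d$ vertices satisfies
\[
\E\big[B^{|V\cap E_{\ell+1}|}\mid\cG_\ell\big]\le\sum_{A\subseteq V}B^{|A|}\,\PP(A\subseteq E_{\ell+1}\mid\cG_\ell)\le(1+1/d)^d\le e.
\]
Both $J(Y')$ and $E_\ell\setminus E_{\ell+1}$ are $\cG_\ell$-measurable. Sum over words and apply Markov's inequality conditionally. With probability at least $1-\zeta-n^{-a}$,
\begin{equation}\label{eq:markov}
\|J(Y')\|_\nu^2\le\frac e\zeta\|J(Y')\|^2_{E_\ell\setminus E_{\ell+1},B^\kappa}\le\frac e\zeta\|J(Y')\|^2_{E_\ell,B^\kappa}.
\end{equation}

By (L1), $[T_\ell]_\nu\le[T_\ell]_{E_\ell,B^\kappa}\le\sigma$. So \eqref{eq:shift} lets us pass between $Y$ and $Y'$ in either squared norm at the cost of a factor $e^2$. On the event \eqref{eq:markov},
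\[
\|J(Y)\|_{E_{\ell+1},B}^2\le\|J(Y)\|_\nu^2\le e^2\|J(Y')\|_\nu^2
\le\frac{e^3}\zeta\|J(Y')\|^2_{E_\ell,B^\kappa}\le\frac{e^5}\zeta\|J(Y)\|^2_{E_\ell,B^\kappa}.
\]

Now apply Jensen's inequality to $t\mapsto t^\kappa$, with probabilities $J_\be(Y)^2/\|J(Y)\|^2$ on words. It gives $\|J(Y)\|^2_{E_\ell,B^\kappa}\le\exp(\kappa\Delta_\ell)\|J(Y)\|^2$. Hence
\[
\Delta_{\ell+1}\le\kappa\Delta_\ell+5+\log(1/\zeta).
\]
Take a union bound over $\ell$ and iterate, starting from $\Delta_0\le d\log B$.
\end{proof}

\subsection{Derivatives at a Gaussian Point}

We next compare the unweighted norm $\|J\|$ with $\|\omega\|$. We include a proof of the vector-valued form of Kane's inequality that we use.

\begin{lemma}\label{lem:kane}
Let $F$ be a polynomial map of degree at most $d$ from $\R^\cI$ to a Euclidean space. For $t>0$,
\[
\PP\big(\|\nabla F(Z)\|>t\|F(Z)\|\big)\le720\,d^2/t.
\]
Consequently, for any fixed $X$, we have $\|J(X+Z)\|^2\le2\|\omega(X+Z)\|^2$ with probability at least $1-1440\,d^3\sigma$.
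\end{lemma}

\begin{proof}
Let $G$ be an independent copy of $Z$. We first show that every scalar polynomial $f$ of degree at most $d$ satisfies
\begin{equation}\label{eq:scalar}
\PP\big(|\partial_Gf(Z)|>t|f(Z)|\big)\le6d^2/t.
\end{equation}
We may assume $t\ge3d$. Put $g(\phi)=f(Z\cos\phi+G\sin\phi)$. For each $\phi$, the pair $(g(\phi),g'(\phi))$ has the law of $(f(Z),\partial_Gf(Z))$. So it suffices to fix $Z,G$ with $g\not\equiv0$ and bound the fraction of angles at which $|g'|>t|g|$.

The function $e^{\mathrm{i}d\phi}g(\phi)$ is a polynomial in $e^{\mathrm{i}\phi}$ with at most $2d$ roots $z_j$. Therefore
\[
|g'(\phi)/g(\phi)|\le d+\sum_j|e^{\mathrm{i}\phi}-z_j|^{-1}.
\]
Put $\eta=3d/t\le1$. Each root is within distance $\eta$ of at most an $\eta$ fraction of the unit circle. Away from these sets, the right side is at most $d+2d/\eta\le t$. The excluded fraction is at most $2d\eta$, which proves \eqref{eq:scalar}.

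For vector-valued $F$, take $f=\langle H,F\rangle$ with $H$ an independent standard Gaussian vector. Given $Z$, the variable $\partial_Gf(Z)$ is bilinear in $(H,G)$. Its second moment is $\|\nabla F\|^2$ and its fourth moment is at most $9\|\nabla F\|^4$. By Paley--Zygmund, $|\partial_Gf|\ge\|\nabla F\|/2$ with probability at least $1/16$. Also $|f|\le3\|F\|$ except with probability $0.003$. Both hold with conditional probability at least $1/20$. Applying \eqref{eq:scalar} with $t/6$ gives the first claim.

For the second, use $F(z)=\nabla^j\omega(X+z)$ and $t=1/(2\sigma)$ for $0\le j<d$. Outside an event of probability $1440\,d^3\sigma$, we get $\sigma^j\|\nabla^j\omega\|\le2^{-j}\|\omega\|$ for all $j$.
\end{proof}

\subsection{From Derivatives to Total Variation}

\begin{lemma}\label{lem:tv}
Fix $X,W\in\R^\cI$, weights $\nu$, and $M\ge1$. Put $R(y)=\|J(y)\|_\nu/\|\omega(y)\|\in[1,\infty]$. Then
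\[
\TV\big(P(X+Z),P(X-W+Z)\big)\le\PP\big(R(X+Z)>M\big)+66\,mM^2[W]_\nu/\sigma.
\]
\end{lemma}

\begin{proof}
The sketch responds to the direction $W$ only through the vector field $u=\Pi W$. We show that $u$ and its gradient are small where $R$ is bounded, and integrate by parts on that region. Write $\beta=[W]_\nu$ and $N(y)=\|J(y)\|_\nu$.

\emph{The cutoff.} Since all weights are at least $1$, we have $\sum_e\|\partial_eJ\|_\nu^2\le N^2/\sigma^2$. Together with Lemma~\ref{lem:shift}, this gives
\[
\|\nabla N\|,\ \|\nabla\omega\|\le N/\sigma,\qquad|\partial_WN|,\ \|\partial_W\omega\|\le\beta N/\sigma.
\]
So $\|\nabla R\|\le2R^2/\sigma$ and $|\partial_WR|\le2\beta R^2/\sigma$ wherever $\omega\ne0$.

Let $\psi$ be a smooth function with values in $[0,1]$ that equals $1$ on $[0,1]$, vanishes on $[2,\infty]$, and has $|\psi'|\le2$. Put $\chi=\psi(R/M)$. Because $N>0$ everywhere, $\chi$ vanishes in a neighborhood of $\{\omega=0\}$. It is therefore smooth, and
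\[
\|\nabla\chi\|\le16M/\sigma,\qquad|\partial_W\chi|\le16M\beta/\sigma.
\]

\emph{The vector field.} Contracting the first letter of $J$ with $W$ produces an array that contains both $\omega^\top W$ and $\sigma\nabla(\omega^\top W)$. By Lemma~\ref{lem:shift},
\[
\|\omega^\top W\|\le\beta N,\qquad\|\nabla(\omega^\top W)\|\le\beta N/\sigma.
\]
By \eqref{eq:proj}, $u=q\,\omega(\omega^\top W)/\|\omega\|^2$. Hence $\|u\|\le q\beta R$, and the product rule gives
\[
\|\nabla u\|\le q\,\frac{3\|\nabla\omega\|\,\|\omega^\top W\|+\|\omega\|\,\|\nabla(\omega^\top W)\|}{\|\omega\|^2}\le\frac{4q\beta R^2}{\sigma}.
\]
The field $v=\chi u$, extended by zero to $\{\omega=0\}$, is smooth and satisfies
\[
\|v\|\le2q\beta M,\qquad\|\nabla v\|\le48q\beta M^2/\sigma.
\]

\emph{Interpolation.} Let $g:\R^m\to[0,1]$ be smooth with compact support, and put $f=g\circ P$. Let $Y_t=X-tW+Z$ and $\alpha(t)=\E[\chi(Y_t)f(Y_t)]$. Where $\chi\ne0$, the gradient $\nabla f$ lies in the range of $\Pi$. So $\chi\,\partial_Wf=\langle\nabla f,v\rangle$ everywhere. With all functions evaluated at $Y_t$, Gaussian integration by parts gives
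\[
-\alpha'(t)=\E[f\,\partial_W\chi]+\E\langle\nabla f,v\rangle=\E[f\,\partial_W\chi]+\E\big[f\,(\langle Z,v\rangle-\operatorname{div}v)\big].
\]
The standard identity for the Gaussian divergence is
\[
\E(\langle Z,v\rangle-\operatorname{div}v)^2=\E\|v\|^2+\E\operatorname{tr}\big((\nabla v)^2\big).
\]
Its right side is at most $\E\|v\|^2+\E\|\nabla v\|^2$. Therefore
\[
|\alpha'(t)|\le16M\beta/\sigma+2q\beta M+48q\beta M^2/\sigma\le66\,mM^2\beta/\sigma.
\]
Finally, $\E f(Y_0)\le\alpha(0)+\PP(R(Y_0)>M)$ and $\alpha(1)\le\E f(Y_1)$. The supremum of $\E f(Y_0)-\E f(Y_1)$ over such $g$ is the total variation distance.
\end{proof}

\subsection{Putting it Together}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Take $\sigma=n^{-a/4}$, $M=n^{a/8}$ and $\zeta=n^{-a(1-\kappa)/8}=n^{-5\delta_0/2}$. Let $\nu$ be the weights $(E_L,B)$. On the event of Lemma~\ref{lem:ladder}, condition \eqref{eq:size} gives
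\[
\Delta_L\le(\delta_0+a/8)\log n+O(1)\le(a/5)\log n.
\]
If the event of Lemma~\ref{lem:kane} also holds, then $R(Y)^2\le2n^{a/5}\le M^2$. Apply Lemma~\ref{lem:tv} with $\xi$ fixed and then average over $\xi$. The expected distance is at most
\[
L(\zeta+n^{-a})+1440\,d^3n^{-a/4}+66\,m\,n^{-a/2}.
\]
Since $a\ge20\delta_0$, this is $O(n^{-3\delta_0/2})$.
\end{proof}

\section{Weighted Planted Submatrix}\label{sec:subm}

We now prove Theorem~\ref{thm:subm}(a). Fix $j_0\in[n]$ and work conditionally on $\pi(j_0)=1$. All estimates are uniform in $j_0$. The assumption on $w$ gives, for $r\ge1$,
\begin{equation}\label{eq:profile}
\|\theta^{>r}\|_\infty^2\le\sqrt{\Gamma(\log n)/r},\qquad\|\theta^{\le r}\|^2\le2\sqrt{\Gamma r\log n}.
\end{equation}
In particular, $\|\theta\|^2\le n^{1/3-\eps/2+o(1)}$.

\subsection{Constructing the Ladder}

Set
\[
B=n^{1/3},\qquad\kappa=1-\frac{3\eps}4,\qquad a=\frac\eps{10},\qquad\eta=\frac\eps{12},\qquad Q=\big\lceil(2\Gamma/\eta^2)^2\big\rceil.
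\]
Let $L=\lfloor\eps\log n/(4\log Q)\rfloor$ and $r_\ell=Q^\ell\lceil n^{\eps/4}\rceil$, so that $r_L\le2n^{\eps/2}$. Define
\[
E_\ell=\{\pi(i):r_\ell<i\le k\}\setminus\{1\},\qquad T_\ell=\theta^{>r_\ell}(\theta^{>r_\ell})^\top,\qquad W=\theta\theta^\top-hh^\top.
\]

Since $\log Q=O_\eps(\log\Gamma)$, there is $c=c(\eps)>0$ with $\kappa^L\le\kappa^{-1}n^{-c/\log\Gamma}$. Choose $\delta\le\min\{c,\delta_0\}/2$. We have $d\le2n^{\delta/\log\Gamma}$ and $\log\Gamma=o(\log n)$, so $\kappa^Ld\to0$. Thus \eqref{eq:size} holds for large $n$. Note also that $d\le n^{\delta_0}\le n^{\eps/200}$.

\begin{lemma}
Condition (L1) holds, and $[W]_{E_L,B}\le n^{-a}$.
\end{lemma}

\begin{proof}
The vector $\theta^{>r_\ell}$ is supported in $E_\ell\cup\{1\}$, and $B^\kappa=n^{1/3-\eps/4}$. By Lemma~\ref{lem:size} and \eqref{eq:profile},
\[
[T_\ell]_{E_\ell,B^\kappa}\le\sqrt2\Big((d+1)\|\theta^{>r_0}\|_\infty^2+\|\theta\|^2/B^\kappa\Big)\le d\,n^{-\eps/8+o(1)}\le n^{-a}.
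\]
For $W$, take $\tau=\theta-h$, which is supported in $E_L\cup\{1\}$. Then
\begin{align*}
b_{E_L,B}(\theta)&\le(d+1)\|\theta\|_\infty^2+\|\theta^{\le r_L}\|^2+\|\theta\|^2/B\le n^{\eps/4+o(1)},\\
b_{E_L,B}(\tau)&\le(d+1)\|\tau\|_\infty^2+\|\theta\|^2/B\le d\,n^{-\eps/2+o(1)}.
\end{align*}
So $[W]_{E_L,B}^2\le d\,n^{-\eps/4+o(1)}\le n^{-2a}$.
\end{proof}

\begin{lemma}
Condition (L2) holds when $\cG_\ell$ is generated by $Y-T_\ell$ and $(\pi(i))_{i\le r_{\ell+1}}$.
\end{lemma}

\begin{proof}
The measurability requirements are clear. Call an index $i$ \emph{free} if $r_{\ell+1}<i\le k$ and $i\ne j_0$. Call a vertex \emph{available} if it is neither $1$ nor $\pi(i)$ for some $i\le r_{\ell+1}$. Before $Y-T_\ell$ is revealed, $\pi$ maps the free indices to the available vertices by a uniformly random injection.

Put $u=\theta^{\le r_\ell}$. The injection affects $Y-T_\ell$ only in the entries joining the support of $u$ to available vertices. For an available vertex $v$, let
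\[
y_v=((Y-T_\ell)u)_v=\theta_v\|u\|^2+(Zu)_v.
\]
By Bayes' rule, the law of the injection given $\cG_\ell$ is proportional to $\prod_{i\text{ free}}\exp(w_i\,y_{\pi(i)})$.

By \eqref{eq:profile}, each free $i$ satisfies
\[
w_i^2\|u\|^2\le2\Gamma(\log n)/\sqrt Q\le\eta^2\log n.
\]
With probability at least $1-1/n$, we have $|(Zu)_v|\le2\|u\|\sqrt{\log n}$ for all $v$. In that case
\[
|w_iy_v|\le(\eta^2+2\eta)\log n\le3\eta\log n
\]
for every free $i$ and available $v$. This last event is $\cG_\ell$-measurable, and we work on it.

Condition further on the positions of all free indices except $i$. At least $n/2$ vertices remain possible for $\pi(i)$, and their probabilities differ by factors of at most $n^{6\eta}$. So each has probability at most $2n^{6\eta-1}$. There are at most $k^{|A|}$ ways to assign distinct free indices to the vertices of $A$. Hence
\[
\PP(A\subseteq E_{\ell+1}\mid\cG_\ell)\le(2kn^{6\eta-1})^{|A|}\le(2n^{-1/3-\eps/2})^{|A|}\le(dB)^{-|A|}.\qedhere
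\]
\end{proof}

\subsection{Putting it Together}

\begin{proof}[Proof of Theorem~\ref{thm:subm}(a)]
Proposition~\ref{prop:main} gives \eqref{eq:blind}, with exponent $\delta_0$, conditionally on $\pi(j_0)=1$. Averaging over $j_0$ proves \eqref{eq:blind}.

Now let $k\ge n^{2\eps}$. The conditional law of $h$ is the same for all $j_0>n^\eps$. So the conditional laws of $P(Y)$ for any two such $j_0$ are within $2n^{-\delta_0}$ in total variation. Given $x=0$, we have $j_0>k>n^\eps$. Given $x=1$, the index $j_0$ is uniform on $[k]$, and it is at most $n^\eps$ with probability at most $n^{-\eps}$. Thus $\Adv(P)\le2n^{-\delta_0}+n^{-\eps}\le n^{-\delta}$.
\end{proof}

\section{Planted Chain and Equal Weights}\label{sec:chain}

Both proofs use
\[
B=n^{1-\eps/4}/k,\qquad\kappa=1-\eps/4,\qquad a=\eps/4,\qquad L=\lceil\log n\rceil.
\]
In both settings $1\le B\le n$, so $B^\kappa\ge n^{1-\eps/2}/k$. The assumption on $\lambda$ then gives
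\begin{equation}\label{eq:lam}
\lambda\le n^{-\eps},\qquad\lambda k/B^\kappa\le n^{-\eps/2}.
\end{equation}
Take $\delta=\delta_0/2$. Since $\kappa^L\le n^{-\eps/4}$ and $d\le n^{\delta_0}\le n^{\eps/80}$, condition \eqref{eq:size} holds for large $n$.

\begin{proof}[Proof of Theorem~\ref{thm:chain}(a)]
Condition either on $1\in V_{L+1}$ or on vertex $1$ lying in none of the sets. For $0\le\ell\le L$, let $U_\ell=V_\ell\cup\dots\cup V_{L+1}$ and
\[
E_\ell=U_\ell\setminus\{1\},\qquad T_\ell=\lambda\sum_{j=\ell}^L\big(\one_{V_j}\one_{V_{j+1}}^\top+\one_{V_{j+1}}\one_{V_j}^\top\big),\qquad W=T_L.
\]
The matrix $T_\ell$ is bounded entrywise by $\lambda\one_{U_\ell}\one_{U_\ell}^\top$. By Lemma~\ref{lem:size} and \eqref{eq:lam},
\[
[T_\ell]_{E_\ell,B^\kappa}\le\sqrt2\,\lambda\big(d+1+(L+2)k/B^\kappa\big)\le n^{-a}.
\]
This gives (L1) and the required bound on $W$.

Let $\cG_\ell$ be generated by $Z$ and $V_0,\dots,V_\ell$. It determines $Y-T_\ell$ and $E_\ell\setminus E_{\ell+1}$. Given $\cG_\ell$, the set $E_{\ell+1}$ is a uniform subset, of size at most $(L+1)k$, of a set with at least $n/2$ vertices. Since $2(L+1)k/n\le1/(dB)$, condition (L2) holds.

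Proposition~\ref{prop:main} therefore applies under both conditionings, and $X-W$ has the same law under both. Given $x=0$, vertex $1$ lies in one of the sets with probability $O(Lk/n)$. So $\Adv(P)\le2n^{-\delta_0}+O(Lk/n)\le n^{-\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Take $E_\ell=V$ and $T_\ell=W=\lambda\one_V\one_V^\top$ for every $\ell$, and let $\cG_\ell$ be generated by $Z$. Lemma~\ref{lem:size} and \eqref{eq:lam} give (L1) and the bound on $W$. Condition (L2) holds because $k/n\le1/(dB)$. Apply Proposition~\ref{prop:main} and use convexity of total variation distance.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

\subsection{Weighted Planted Submatrix}

Draw an independent copy $Z'$ of $Z$ and form $Y^\pm=Y\pm Z'$. The noise matrices $Z^\pm=Z\pm Z'$ are independent, with entries of variance $2$. The algorithm has three steps.

\begin{enumerate}
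\item Set $s=1$, and let $v$ be the coordinate vector of the largest diagonal entry of $Y^+$.
\item While $s<k$, replace $s$ by $\min\{2s,k\}$. Then keep the $s$ entries of $Y^+v$ of largest absolute value, set the others to zero, and normalize to get the new $v$.
\item Output $\{i:|(Y^-v)_i|>3\sqrt{\log n}\}$.
\end{enumerate}

A round with sparsity $s$ costs $O(ns)$, so the total cost is $O(n^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:subm}(b)]
Let $z_s$ be the maximum of $|u^\top Z^+u'|$ over $s$-sparse unit vectors $u,u'$. For fixed $u,u'$ this form is Gaussian with variance at most $4$. Taking a $1/4$-net on each possible support gives at most $(9n)^{2s}$ pairs and loses a factor $2$. A union bound shows that, with probability $1-O(1/n)$, we have $z_s\le C_1\sqrt{s\log n}$ for all $s$, where $C_1$ is universal.

Let $t_s$ be the norm of the $s$ entries of $\theta$ of largest absolute value. For $s\le k$ we have $t_s^2\ge\sqrt{Cs\log n}$. Choose $C>144$ so large that $t_s^2\ge12z_s$ on the event above.

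We claim that $|\langle v,\theta\rangle|\ge t_s/2$ throughout. Initially $\langle v,\theta\rangle^2\ge t_1^2-2z_1\ge t_1^2/4$. Consider an update from $(s,v)$ to $(s',v')$. The vector $v'$ maximizes $u^\top Y^+v$ over $s'$-sparse unit vectors $u$. Comparing it with the best $s'$-sparse approximation to $\pm\theta$ gives
\[
|\langle v',\theta\rangle|\,|\langle v,\theta\rangle|+z_{s'}\ge t_{s'}|\langle v,\theta\rangle|-z_{s'}.
\]
Since $t_{s'}^2\le2t_s^2$, the induction hypothesis gives $|\langle v,\theta\rangle|\ge t_{s'}/3$. Therefore $|\langle v',\theta\rangle|\ge t_{s'}-6z_{s'}/t_{s'}\ge t_{s'}/2$, which proves the claim.

The final $v$ is independent of $Z^-$. So $|(Z^-v)_i|\le3\sqrt{\log n}$ for all $i$, with probability $1-O(1/n)$. For $i$ in the support,
\[
|\theta_i\langle\theta,v\rangle|\ge(C(\log n)/k)^{1/4}\,t_k/2\ge\tfrac12\sqrt{C\log n}>6\sqrt{\log n}.
\]
Hence the last step returns exactly the support.
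\end{proof}

\subsection{Planted Chain}

\begin{proof}[Proof of Theorem~\ref{thm:chain}(b)]
With probability $1-o(1)$, we have $V_0=\{i:Y_{ii}>(\log n)/2\}$. Given $V_0,\dots,V_j$, select the remaining vertices $i$ for which $\sum_{v\in V_j}Y_{iv}>\lambda k/2$. This sum has mean $\lambda k$ if $i\in V_{j+1}$, and mean $0$ for every other remaining vertex.

With probability $1-O(L/n)$, all the noise sums over the true sets $V_j$ have absolute value at most $2\sqrt{k\log n}<\lambda k/2$. On that event every step is correct, by induction on $j$. The total cost is $O(nkL)=O(n^2)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BEH22} A.~S. Bandeira, A.~El Alaoui, S.~B. Hopkins, T.~Schramm, A.~S. Wein and I.~Zadik. The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. \emph{NeurIPS}, 2022.

\bibitem{BHJK25} R.-D. Buhai, J.-T. Hsieh, A.~Jain and P.~K. Kothari. The quasi-polynomial low-degree conjecture is false. arXiv:2505.17360.

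\bibitem{CL26} X.~Chen and S.~Li. Low-degree hardness rules out eigenvalue tests but not eigenvector tests. arXiv:2611.34728.

\bibitem{DMW25} A.~Dhawan, C.~Mao and A.~S. Wein. Detection of dense subhypergraphs by low-degree polynomials. \emph{Random Structures \& Algorithms}, 2025.

\bibitem{DKLP25} I.~Diakonikolas, D.~M. Kane, S.~Liu and T.~Pittas. PTF testing lower bounds for non-Gaussian component analysis. \emph{FOCS}, 2025.

\bibitem{FKNP21} K.~Frankston, J.~Kahn, B.~Narayanan and J.~Park. Thresholds versus fractional expectation-thresholds. \emph{Annals of Mathematics}, 2021.

\bibitem{FJSW26} D.~Fu, C.~Jones, Y.~Sohn and A.~S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

\bibitem{FS26} D.~Fu and Y.~Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.

\bibitem{HW21} J.~Holmgren and A.~S. Wein. Counterexamples to the low-degree conjecture. \emph{ITCS}, 2021.

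\bibitem{Hop18} S.~B. Hopkins. \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University, 2018.

\bibitem{HKK26} J.-T. Hsieh, D.~M. Kane, P.~K. Kothari, J.~Li, S.~Mohanty and S.~Tiegel. Rigorous implications of the low-degree heuristic. 2026.

\bibitem{HM25} H.~Huang and E.~Mossel. Optimal low degree hardness for broadcasting on trees. 2025.

\bibitem{JV26} H.~Jia and A.~Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

\bibitem{Kan13} D.~M. Kane. The correct exponent for the Gotsman--Linial conjecture. \emph{CCC}, 2013.

\bibitem{Kan17} D.~M. Kane. A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. \emph{Annals of Probability}, 2017.

\bibitem{KeM22} Z.~Kelley and R.~Meka. Random restrictions and PRGs for PTFs in Gaussian space. \emph{CCC}, 2022.

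\bibitem{KM22} F.~Koehler and E.~Mossel. Reconstruction on trees and low-degree polynomials. \emph{NeurIPS}, 2022.

\bibitem{Li26} Z.~Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988.

\bibitem{MaW15} Z.~Ma and Y.~Wu. Computational barriers in minimax submatrix detection. \emph{Annals of Statistics}, 2015.

\bibitem{Mao26} S.~Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318.

\bibitem{MW25} A.~Montanari and A.~S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

\bibitem{Nua06} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Second edition, Springer, 2006.

\bibitem{SW22} T.~Schramm and A.~S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 2022.

\bibitem{SW25} Y.~Sohn and A.~S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

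\bibitem{Wei25} A.~S. Wein. Computational complexity of statistics: new insights from low-degree polynomials. 2025.

\bibitem{XWE25} M.~Xu, J.~Wang and Y.~C. Eldar. Sparse principal component analysis with energy profile dependent sample complexity. arXiv:2512.15191.

\bibitem{YZ13} X.-T. Yuan and T.~Zhang. Truncated power method for sparse eigenvalue problems. \emph{Journal of Machine Learning Research}, 2013.

\end{thebibliography}

\end{document}
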